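# Tree Search With Predictions When the Tree Must Be Explored

Claude

*Autonomous unpublished manuscript*

## Abstract

Dinitz and Dong showed that a target at distance $d$ from a predicted vertex, in a tree of pathwidth $k$, can be found with $O(k\log d)$ direction queries. Their algorithm first preprocesses the whole tree. We ask how much of the tree must be read when it is explored through adjacency probes. We answer this for zero-error algorithms that know $k$ and a constant degree bound, but not $d$.

For fixed $k\ge 3$ and large $d$, any algorithm making $O(\log d)$ queries needs probes of order $d^{k-1}$. A randomized algorithm attains $O(k\log d)$ expected queries with that many expected probes. With $O(d^\gamma)$ probes and $1\le\gamma<k-1$, the optimal number of queries is of order $d^{(k-1-\gamma)/(k-2)}$, with or without randomization. For $\gamma\ge k-1$, the optimal deterministic number of queries is $\Theta\big((k+\frac{k^2}{\gamma-k+2})\log d\big)$. In particular, a deterministic algorithm with $O(d^k)$ probes, the size of the entire ball of radius $d$ in the worst case, still needs $\Omega(k^2\log d)$ queries.

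## 1 Introduction

An algorithm with predictions should have a cost that is governed by the quality of its prediction. The standard example is doubling search in a sorted array [3, 12]. If the target is $d$ positions from the predicted one, doubling search makes $O(\log d)$ comparisons. It also needs no preprocessing, and it never looks farther than $O(d)$ from the prediction.

Dinitz and Dong [5] extended the first of these properties to trees. A query at a vertex returns its neighbor in the direction of the target $t$. Given a prediction $s$ at distance $d$ from $t$, their algorithm makes $O(k\log d)$ queries on a tree of pathwidth $k$, and they prove a matching lower bound. The other two properties are lost, since the algorithm relies on a recursive spine decomposition of the entire tree. At the opposite extreme is their baseline, *naive trace*, which follows the answers from $s$. It needs no knowledge of the tree, but makes $d+1$ queries.

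To study the range between these two algorithms, we also charge for reading the tree.

**Definition 1.1.** In *Local Search on Trees* there is an unknown tree $T$ of pathwidth at most $k$ and maximum degree at most $\Delta$, where $\Delta\ge3$, and an unknown target $t$. The algorithm is given $k$, $\Delta$ and a prediction $s$. Initially only $s$ is *discovered*. Discovering a vertex reveals its name and degree. Two operations are available at a discovered vertex $v$.

- A *probe* $(v,i)$ discovers the $i$th neighbor of $v$.
- A *query* returns $\mathsf{here}$ if $v=t$. Otherwise it discovers and returns the neighbor of $v$ on the path to $t$.

The algorithm must end by querying $t$. We write $p(d)$ and $q(d)$ for its worst-case expected numbers of probes and queries over instances with $\mathrm{dist}(s,t)\le d$. It is *$\gamma$-local* if $p(d)\le Cd^\gamma$ for some constant $C$ and all $d\ge1$.

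The ball of radius $d$ around $s$ can have about $d^k$ vertices. Must all of them be read to obtain $O(k\log d)$ queries? Is that budget even sufficient when $d$ is unknown? What can be done with less?

### 1.1 Our Results

We determine the optimal number of queries of a $\gamma$-local algorithm for every $k\ge3$ and $\gamma\ge1$.

| Probe exponent | Deterministic | Randomized |
|---|---|---|
| $1\le\gamma<k-1$ | $\Theta_*\big(d^{(k-1-\gamma)/(k-2)}\big)$ | $\Theta_*\big(d^{(k-1-\gamma)/(k-2)}\big)$ |
| $\gamma\ge k-1$ | $\Theta\big((k+\frac{k^2}{\gamma-k+2})\log d\big)$ | $\Theta(k\log d)$ |

Throughout, starred notation hides constants depending on $k,\Delta,\gamma$ and $C$, while unstarred notation hides absolute constants. Asymptotic bounds hold for all $d$ above a threshold that may depend on these parameters. The $\Omega(k\log d)$ term is the lower bound of [5]. All other bounds in the table are proved here.

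#### 1.1.1 A lower bound on probes

The first result limits how little of the tree any algorithm can read.

**Theorem 1.2.** *Let $k\ge2$. The following hold for every randomized algorithm, already for $\Delta=3$.*

*(a) For all integers $d\ge 1$ and $q\ge q(d)$, we have $p(d)\ge\frac q2\lfloor d/(4kq)\rfloor^{k-1}$. Hence, if $k\ge3$ and the algorithm is $\gamma$-local with $1\le\gamma<k-1$, then $q(d)=\Omega_*(d^{(k-1-\gamma)/(k-2)})$.*

*(b) If $p(d)/d^{k-1}\to0$, then $q(d)/\log d\to\infty$.*

Thus from pathwidth $3$ onward, an algorithm that reads $O(d)$ vertices improves on naive trace by at most a constant factor in the worst case. The hard instance is a chain of copies of the trees of [5], each attached at a random leaf of the previous one.

#### 1.1.2 A deterministic lower bound

Our main lower bound applies even when probes are plentiful.

**Theorem 1.3.** *Let $k\ge3$ and $\gamma\ge k-1$. Already for $\Delta=3$, every deterministic $\gamma$-local algorithm satisfies, for all sufficiently large $d$,*
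$$q(d)\ \ge\ \frac{(k-1)(k-2)}{128\,(\gamma-k+3)}\,\log_2 d .$$

So a deterministic algorithm can keep the $O(k\log d)$ bound of [5] only if its probe exponent is $(1+\Omega(1))k$ as $k$ grows.

The adversary nests spines of rapidly increasing lengths $y_1,y_2,\dots$. It shows only $k-1$ levels beyond the part of the target path that is already determined. The last visible level is too large to read, so the adversary can extend almost all of its leaves later, and each level costs $\Omega(\log y_i)$ queries. For $\gamma=k$, it suffices that $\log y_i$ grows by a factor $1+\Theta(1/k^2)$ per level. The costs then sum to $\Omega(k^2\log d)$.

#### 1.1.3 Matching upper bounds

**Theorem 1.4.** *Fix $k\ge2$ and $\Delta\ge3$.*

*(a) For $1\le\gamma<k-1$, there is a deterministic $\gamma$-local algorithm with $q(d)=O_*(d^{(k-1-\gamma)/(k-2)})$.*

*(b) For $\gamma\ge k-1$, there is a deterministic $\gamma$-local algorithm with $q(d)=O\big((k+\frac{k^2}{\gamma-k+2})\log d\big)$.*

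*(c) There is a randomized $(k-1)$-local algorithm with $q(d)=O(k\log d)$.*

The algorithms never compute a spine decomposition. When the explored part of a subtree is so wide that the subtree must have pathwidth $k$, they assume that it contains the target, without making a query. There cannot be three pairwise incomparable subtrees of this kind, so such assumptions spoil at most two phases of the whole search. This lowers the exponent from $k$ to $k-1$. A second ingredient lets the search look a factor $\ell$ farther ahead for only $O_*(\log\ell)$ queries, which compensates for not knowing $d$.

**The assumptions.** Section 4.4 shows that the degree bound is necessary. It also shows that the lower bounds persist if undiscovered vertices may be accessed by name.

### 1.2 Related Work

**Search with predictions.** The closest work is [5], together with its extension to distributional predictions [6]. Both assume that the tree is known. So does centroid search [13], which finds a target in an $n$-vertex tree with at most $\log_2 n+1$ queries and which we use as a subroutine. Banerjee et al. [1] study an agent that walks in an unknown graph and receives distance predictions at its vertices. They measure movement and have no direction oracle.

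**Exploring implicit trees.** Trading exploration against oracle calls is the basis of the bifurcation technique of Ben Avraham et al. [2]. Har-Peled [9] formulated it as a tree search problem with an in-order comparison oracle. For a binary tree of height $D$ with $f$ branching vertices, he obtains $O(Df/\psi)$ steps and $O(\psi+\log D)$ oracle calls, with lower bounds under additional assumptions.

We borrow from this work the ideas of exploring in layers, of shrinking the frontier only partially, and of an adversary that alters undiscovered vertices. Its bounds depend on the height and the total number of branching vertices. They do not address pathwidth, an unknown distance, or the value of randomization.

Miller and Pelc [11] trade movement against advice in treasure hunting. Our chain generalizes their device of hiding the way forward among the leaves of a caterpillar. Bouchard, Labourel and Pelc [4] study the value of knowing the map or the distance when there is no oracle.

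## 2 Preliminaries and Notation

Logarithms are base $2$. We root $T$ at $s$ and regard each vertex as its own ancestor and descendant. Let $T_v$ be the subtree of descendants of $v$, and let $\pi(v)$ be its pathwidth. Let $B(v,R)$ be the set of vertices of $T_v$ at most $R$ levels below $v$. An *antichain* is a set of vertices none of which is an ancestor of another. A query at $v$ tells us whether $v$ is an ancestor of $t$.

We need only the following standard properties of pathwidth [7, 10]; see also [5].

**Fact 2.1.** Pathwidth does not increase when passing to a subgraph, and a tree has pathwidth $0$ exactly when it is a single vertex. Moreover, for a tree and $h\ge0$:

1. If deleting some vertex leaves three components of pathwidth at least $h$, the tree has pathwidth at least $h+1$.
2. If deleting some path leaves only components of pathwidth at most $h$, the tree has pathwidth at most $h+1$.

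**Lemma 2.2.** *If $\pi(u)\le h$, then an antichain in $T_u$ contains at most two vertices $v$ with $\pi(v)\ge h$.*

*Proof.* Suppose there are three, $v_1,v_2,v_3$, and let $c$ be the common vertex of the three paths joining them. Since the $v_i$ are incomparable, the subtrees $T_{v_i}$ lie in distinct components of $T_u-c$. This contradicts Fact 2.1(1). ∎

**Lemma 2.3.** *Let $R\ge1$, $\lambda\ge4\Delta R$ and $\pi(u)\le g$.*

*(a) $|B(u,R)|\le\lambda^g$.*

*(b) For $0\le h\le g$, an antichain in $B(u,R)$ contains at most $2\lambda^{g-h}$ vertices $v$ with $\pi(v)\ge h$.*

*Proof.* We induct on $g$. The case $g=0$ is trivial, and we may assume $\pi(u)=g\ge1$. Let $Y=\{v\in B(u,R):\pi(v)=g\}$. This set is closed under taking ancestors within $T_u$. By Lemma 2.2 it has at most two vertices on each level. Hence $|Y|\le2R+1$, and $B(u,R)\setminus Y$ is covered by at most $2R\Delta\le\lambda/2$ sets $B(u',R)$ with $\pi(u')\le g-1$.

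For (a), this gives $|B(u,R)|\le2R+1+\lambda^g/2\le\lambda^g$. For (b), the case $h=g$ is Lemma 2.2. If $h<g$, the antichain meets $Y$ at most twice, so the count is at most $2+(\lambda/2)\cdot2\lambda^{g-1-h}\le2\lambda^{g-h}$. ∎

## 3 Main Algorithm and Analysis

### 3.1 The Algorithm

Fix $k\ge2$. Set $\varepsilon=1/(3k)$ in the deterministic version and $\varepsilon=1/4$ in the randomized version. Let $x_0$ be a sufficiently large constant depending on $k$ and $\Delta$. In particular, $x_0^\varepsilon\ge4\Delta$.

The search runs in *phases* and stops as soon as any query returns $\mathsf{here}$. A phase receives a known ancestor $r$ of $t$ and an integer scale $x\ge x_0$. It returns a deeper ancestor, from which the next phase starts. The first phase has $r=s$. The scale is
$$x=\lceil z^\beta\rceil,\qquad z=\mathrm{dist}(s,r)+z_0 .$$
Here $\beta\in(0,2]$ is chosen later, and $z_0$ is an integer with $z_0^\beta\ge x_0$.

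Each phase explores $T_r$ afresh. Let $E$ be the subtree of $T_r$ that it has discovered, initially $\{r\}$. The phase maintains a set $F\subseteq E$ of *candidates*, all on one level, and a set $F'$ of future candidates. It also maintains an integer $\ell\ge4\Delta$. We always write
$$\lambda=\ell^3x,$$
so Lemma 2.3 applies to every radius up to $\ell^2x$. Candidates are never more than $\ell x$ levels below $r$.

To *bet* on a vertex $u\in E$ is to replace $F$ by $F\cap T_u$. A bet costs nothing. It is *sound* if $\pi(u)=k$, and it is *lost* if $u$ is not an ancestor of $t$. We use three operations.

**Thin$(h)$.** This is applied when all candidates have $\pi\ge h$, where $0\le h\le k-1$. Let $b=2\lambda^{k-1-h}$. If $|F|>b$, bet on a deepest vertex $u$ with $|F\cap T_u|>b$.

The bet is sound by Lemma 2.3(b) with $g=k-1$. Each child of $u$ has at most $b$ candidates in its subtree, so afterwards $|F|\le2\Delta\lambda^{k-1-h}$.

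**Halve.** The candidates carry nonnegative weights, which are all $1$ unless stated otherwise. Query a weighted centroid $c$ of the subtree spanned by $F\cup\{r\}$, that is, a vertex whose deletion leaves components of at most half the total weight. If $c\in F$ and the answer is a child of $c$, keep only $c$. Otherwise keep the candidates in the component of $T-c$ indicated by the answer.

What remains is a single candidate or at most half the weight. Since $c$ is not a proper descendant of any candidate, an ancestor of $t$ is never discarded.

**Advance$(a)$.** This is applied with $a\ge1$ when the candidates are exactly $\ell x$ levels below $r$. Write $B_v=B(v,\ell^2x-\ell x)$. For each candidate $v$, explore $B_v$ breadth first until it is exhausted or more than $a$ vertices have been found. If $|B_v|\le a$, remove $v$ from $F$, and add to $F'$ the vertices of $B_v$ that are $\ell^2x$ levels below $r$.

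Handling $v$ takes $O_*(\min\{|B_v|,a\})$ probes. The candidates that remain have $|B_v|>a$.

These operations are combined in a subroutine **Sift**, which Section 3.2.1 implements to meet the following specification.

> **(S)** Given candidates $\ell x$ levels below $r$, with $\ell\le x^\varepsilon$, Sift changes $F$ and $F'$ only through sound bets, Halve and Advance. It ends with $|F|\le\ell^{3k}$. It uses $O_*(x^{k-1}/\ell)$ probes and $O((k/\varepsilon)\log\ell)$ queries.

**Algorithm 1: Phase$(r,x)$**

1. Set $\ell\leftarrow4\Delta$ and $F\leftarrow\{r\}$.
2. Repeat $\ell x$ times: probe for all children of the candidates, let $F$ be the set of these children that are not leaves, and apply Thin$(1)$.
3. While $\ell\le x^\varepsilon$:
   - (i) Set $F'\leftarrow\emptyset$ and run Sift.
   - (ii) Halve until $|F|\le1$. Query the remaining candidate, if any, and **return** it if it is an ancestor of $t$.
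   - (iii) Set $F\leftarrow F'$ and $\ell\leftarrow\ell^2$.
4. Run centroid search in $E$ for the deepest ancestor of $t$ in $E$. Unless this vertex is $t$, **return** the answer to the query at it.

Step 4 is valid because a query at any other vertex of $E$ points toward that deepest ancestor. The vertex it returns lies outside $E$.

### 3.2 Analysis

#### 3.2.1 Implementing Sift

**Lemma 3.1.** *For $\varepsilon=1/(3k)$, there is a deterministic procedure satisfying (S).*

*Proof.* For $h=0,1,\dots,k-2$, do the following:

- apply Thin$(h)$;
- Halve until $|F|\le x^{k-1}/(\ell\lambda^h)$;
- apply Advance$(\lambda^h)$.

Finally apply Thin$(k-1)$.

By Lemma 2.3(a), the candidates that survive Advance$(\lambda^h)$ have $\pi\ge h+1$. So each call to Thin is legitimate, and the last one leaves at most $2\Delta\le\ell$ candidates. Each call to Advance uses $O_*(x^{k-1}/\ell)$ probes.

The size at which halving stops is at least $1$, because $\ell\lambda^h\le\ell^{3k-5}x^{k-2}\le x^{k-1}$. After Thin$(h)$ we have $|F|\le\ell\lambda^{k-1-h}$, which exceeds that size by a factor of at most $\ell^2\lambda^{k-1}/x^{k-1}=\ell^{3k-1}$. So each value of $h$ costs at most $3k\log\ell$ queries, for a total of $O(k^2\log\ell)$. ∎

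This procedure pays separately for each possible pathwidth of a candidate. With randomization we can estimate the cost of exploring the candidates from a sample, in the manner of sampling-based selection [8], and pay only once.

If the randomized Sift is about to exceed either cost bound in (S), we abort it and jump to Step 4. Call a phase *lucky* if all its calls to Sift finish and satisfy (S). In the deterministic version every phase is lucky.

**Lemma 3.2.** *For $\varepsilon=1/4$, there is a randomized Sift such that a phase of scale $x$ is lucky with probability at least $1-x^{-2}$, conditioned on any history before the phase.*

*Proof.* Let $A=x^{k-3/2}$ and $w(v)=\min\{|B_v|,A\}$. The value $w(v)$ can be computed with $O_*(w(v))$ probes. The sets $B_v$ are disjoint subsets of $B(r,\ell^2x)$, so $w(F)\le\lambda^k$.

We start with $W=\lambda^k$ and maintain $w(F)\le W$. While $W>x^{k-1}/\ell$, we perform the round described below and then replace $W$ by $3W/4$. In every round $W>x^{k-5/4}$, and so $A\le3W/4$.

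*Sampling.* Sample each candidate independently with probability $\theta=x^{k-4/3}/W\le1$. Compute $\hat w(v)=w(v)/\theta$ for the sampled candidates, and let $\hat w(v)=0$ for the others. The round is *accurate* if
$$|\hat w(X)-w(X)|\le \frac{W}{8\Delta}$$
for all sets $X$ of the form $F\cap T_u$ or $F\setminus T_u$ with $u\in B(r,\ell x)$.

For fixed $X$, the quantity $\theta\hat w(X)/A$ is a sum of independent $[0,1]$ variables with mean at most $\theta W/A=x^{1/6}$. By Bernstein's inequality, the displayed bound fails with probability at most $2\exp(-x^{1/6}/(192\Delta^2))$. There are at most $2\lambda^k\le2x^{2k}$ sets per round and $O_*(\log^2x)$ rounds per phase. Take a union bound over the first inaccurate round. For $x\ge x_0$, all rounds of the phase are accurate with probability at least $1-x^{-2}$. Assume from now on that they are.

*Reducing the weight.* The round continues in one of three ways, each of which ensures $w(F)\le3W/4$.

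- Suppose $W>8\Delta\lambda^{k-1}$ and $\hat w(F)\le W/(4\Delta)$. Do nothing, since already $w(F)\le3W/(8\Delta)$.
- Suppose $W>8\Delta\lambda^{k-1}$ and $\hat w(F)>W/(4\Delta)$. Bet on a deepest $u$ with $\hat w(F\cap T_u)>W/(4\Delta)$. Then
$$|B(u,\ell^2x)|\ge w(F\cap T_u)>W/(8\Delta)>\lambda^{k-1},$$
so the bet is sound by Lemma 2.3(a). Since $A\le\lambda^{k-1}$, the vertex $u$ is not a candidate. Summing over its children gives $\hat w(F\cap T_u)\le W/4$, and so $w(F\cap T_u)\le3W/4$.
- Suppose $W\le8\Delta\lambda^{k-1}$. Halve with the weights $\hat w$. The remaining true weight is at most $\max\{A,\ W/2+3W/(16\Delta)\}\le3W/4$.

Only the third case makes a query. In that case $x^{k-1}/\ell<W\le8\Delta\lambda^{k-1}$, and these endpoints differ by a factor of at most $\ell^{3k}$. So there are $O(k\log\ell)$ queries. Each of the $O_*(\log x)$ rounds uses $O_*(\theta\hat w(F))=O_*(x^{k-4/3})$ probes, which is $O_*(x^{k-1}/\ell)$ in total.

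*Finishing.* Now $w(F)\le x^{k-1}/\ell$, so we can afford to apply Advance$(A)$. Each survivor has weight $A$, so there are at most $x^{1/2}$ survivors. If $A<\lambda^{k-2}$, then $x^{1/2}<\ell^{3k}$ and we are done. Otherwise every survivor has $\pi\ge k-1$ by Lemma 2.3(a), and Thin$(k-1)$ leaves at most $2\Delta$ of them. ∎

#### 3.2.2 Correctness and Progress

From now on, the value of $\ell$ of a phase means its final value. Call a phase *regular* if it is lucky and returns a vertex at least $\ell x$ levels below $r$.

**Lemma 3.3.** *Every phase either finds $t$ or returns an ancestor of $t$ that is a proper descendant of $r$. At most three lucky phases of the whole search are not regular.*

*Proof.* The first claim holds because the returned vertex is always confirmed by a query. In particular, the search terminates.

In a lucky phase the following invariant holds: a bet has been lost, or $t\in E$, or some current or future candidate is an ancestor of $t$. Bets that are not lost preserve it, and so does Halve. Step 2 and Advance replace an ancestor of $t$ by a deeper one, unless they discover $t$. Step 3(iii) discards $F$ only when it contains no ancestor of $t$.

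Consider a lucky phase that is not regular and does not find $t$. It must return some vertex $r'$ in Step 4. Then $t\notin E$. Also, no candidate is an ancestor of $t$, since otherwise $r'$ would be more than $\ell x$ levels below $r$. So the phase lost a sound bet, say on $u\in E$.

The vertex $u$ is not an ancestor of $r'$, because $r'$ is an ancestor of $t$. The vertex $r'$ is not an ancestor of $u$, because $r'\in T_r\setminus E$. All later phases work inside $T_{r'}$, so all later bets are on vertices incomparable with $u$.

Three such phases would therefore give an antichain of three vertices with $\pi=k$, contradicting Lemma 2.2. So there are at most two, in addition to the phase that finds $t$. ∎

#### 3.2.3 Query and Probe Complexity

**Lemma 3.4.** *Every phase uses $O_*(x^{k-1})$ probes and $O((k/\varepsilon)\log\ell)$ queries. The latter bound is $O(k\log x)$.*

*Proof.* Step 2 has $O_*(x)$ iterations, each with $O_*(x^{k-2})$ candidates, and it makes no queries. Step 3(ii) makes at most $3k\log\ell+1$ queries in a lucky phase. The same holds in an unlucky phase if we also abort to Step 4 whenever Sift ends with $|F|>\ell^{3k}$, which we do.

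Since $\ell$ is squared in each iteration, the values of $1/\ell$ sum to less than $1$, and the values of $\log\ell$ sum to at most twice the last one. This gives the claimed bounds for Steps 2 and 3.

It follows that $|E|\le x^k$ for $x\ge x_0$, so Step 4 makes $O(k\log x)$ queries. On normal exit from the loop we have $\ell>x^\varepsilon$, so this is $O((k/\varepsilon)\log\ell)$. For an aborted phase we define the final value of $\ell$ to be $x^\varepsilon$, and the same bound holds. In all cases $\ell\le x^{2\varepsilon}$, which gives the last claim. ∎

#### 3.2.4 Proof of the Upper Bound

*Proof of Theorem 1.4.* The value $z$ strictly increases from phase to phase and never exceeds $d+z_0$. A regular phase increases it by at least $\ell z^\beta$.

Group the phases by the interval $[Z,2Z)$ that contains their initial value of $z$, where $Z$ is a power of two. The regular phases of a group, except the last one, satisfy
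$$\sum\ell\le Z^{1-\beta}.\tag{1}$$
By Lemma 3.3, a group thus has at most $Z^{1-\beta}+4$ lucky phases. Each uses $O_*(Z^{\beta(k-1)})$ probes. Summing over $Z$, the lucky phases use
$$O_*\big(d^{1+\beta(k-2)}+d^{\beta(k-1)}\big)\tag{2}$$
probes. The at most three lucky phases that are not regular use $O(k\log d)$ queries, since $x\le z^2$.

*(a)* For $\gamma=1$, use naive trace. Otherwise take $\beta=(\gamma-1)/(k-2)\in(0,1)$, so that (2) is $O_*(d^\gamma)$. By (1) and Lemma 3.4, a group makes $O_*(Z^{1-\beta}+\log Z)$ queries. The total is $O_*(d^{1-\beta})$, and $1-\beta=(k-1-\gamma)/(k-2)$.

*(b)* If $\gamma\le k$, take $\beta=1$, so that (2) is $O_*(d^{k-1})$. A regular phase multiplies $z$ by at least $\ell$. Hence $\sum\log\ell\le\log(d+z_0)$ over the regular phases, and the lucky phases make
$$O\big((k/\varepsilon)\log d\big)\tag{3}$$
queries. For the deterministic version this is $O(k^2\log d)$, which suffices because $\gamma-k+2\le2$.

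If $\gamma>k$, take $\beta=\min\{2,\gamma/(k-1)\}$, so that (2) is $O_*(d^\gamma)$. A regular phase makes $O(k\log z)$ queries and multiplies $\log z$ by at least $\beta$. The total is $O(k\frac{\beta}{\beta-1}\log d)$, and
$$\frac\beta{\beta-1}=\max\Big\{2,\ 1+\frac{k-1}{\gamma-k+1}\Big\}=O\Big(1+\frac k{\gamma-k+2}\Big).$$

*(c)* Use the randomized version with $\beta=1$. By (2) and (3), the lucky phases use $O_*(d^{k-1})$ probes and $O(k\log d)$ queries. Each scale $x\le d+z_0$ occurs at most once. By Lemmas 3.2 and 3.4, the unlucky phases contribute $\sum_x x^{-2}\,O(k\log x)=O(k)$ expected queries and $\sum_x x^{-2}\,O_*(x^{k-1})=O_*(d^{k-1})$ expected probes. ∎

## 4 Lower Bounds

### 4.1 Hard Instance Construction

Both lower bounds use the trees of [5], with spine lengths that may vary. The *comb* $K()$ is a single vertex. The comb $K(y_1,\dots,y_h)$ is a path on $y_1$ vertices, rooted at one end, in which every path vertex has the root of its own copy of $K(y_2,\dots,y_h)$ as an additional child.

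The roots of the copies of $K(y_{j+1},\dots,y_h)$ are the *hubs of level $j$*. They form an antichain of size $y_1\cdots y_j$ and have depth at most $y_1+\dots+y_j$. The hubs of level $h$ are the leaves. Every vertex has at most two children, and the pathwidth is at most $h$ by Fact 2.1(2).

Dinitz and Dong [5] prove that on the comb with $k$ levels of length $y\ge\max\{4,k^2\}$, every zero-error algorithm makes $\Omega(k\log y)$ expected queries for some leaf target, even if it knows the tree. Taking $y=\lfloor d/k\rfloor$ gives the bound $q(d)=\Omega(k\log d)$ used in our table.

In the constructions below, a vertex is named by its position in its comb, and by the index of that comb if there are several. Adjacency lists are in a fixed order.

### 4.2 Randomized Algorithms

Let $K_1,\dots,K_m$ be rooted trees, each with at least one edge, and let $N_j$ be the number of leaves of $K_j$. Choose a leaf $e_j$ of each $K_j$, independently and uniformly, and call it the *exit*. For $j<m$, make the root of $K_{j+1}$ a child of $e_j$. Let $s$ be the root of $K_1$ and let $t=e_m$. We call this instance a *random chain*.

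Suppose all the $K_j$ are combs with $k-1$ levels. Then the chain has maximum degree at most $3$. Deleting the path from $s$ to $t$ leaves subgraphs of these combs, so the chain has pathwidth at most $k$.

Every algorithm discovers $e_1,\dots,e_m$ in this order. *Period $j$* consists of the operations after the discovery of $e_{j-1}$ (from the start, if $j=1$), up to and including the discovery of $e_j$. Let $P_j$ and $Q_j$ be the numbers of probes and queries in this period.

**Lemma 4.1.** $\mathbb E[Q_j]\ge\frac12-2\,\mathbb E[P_j]/N_j$.

*Proof.* Fix the random bits of the algorithm and all exits other than $e_j$. The execution before period $j$ does not depend on $e_j$. During the period, the answers do not depend on $e_j$ until the algorithm makes a query or discovers $e_j$. Until then, it discovers leaves of $K_j$ in a fixed order, at most one per probe. Therefore
$$\Pr[Q_j=0\text{ and }P_j\le N_j/2]\le1/2.$$
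Hence $\Pr[Q_j\ge1]\ge\frac12-\Pr[P_j>N_j/2]$, and Markov's inequality finishes the proof. ∎

*Proof of Theorem 1.2.* *(a)* Let $y=\lfloor d/(4kq)\rfloor$. We may assume $y\ge1$. Form a random chain of $m=4q$ combs, each with $k-1$ levels of length $y$. Then $\mathrm{dist}(s,t)\le mky\le d$. Summing Lemma 4.1 over the periods gives
$$q\ge2q-2p(d)/y^{k-1},$$
which is the first claim.

For the second claim, take $q=\lceil q(d)\rceil\le2q(d)$. Either $q>d/(4k)$, or $Cd^\gamma\ge\frac q2\,(d/(8kq))^{k-1}$. In both cases $q=\Omega_*(d^{(k-1-\gamma)/(k-2)})$.

*(b)* Fix an integer $a\ge1$. Form a random chain of $I$ groups, where group $i$ consists of $a$ combs with $k-1$ levels of length $2^i$. The last exit $f_i$ of group $i$ has depth at most $ak2^{i+1}$.

On any fixed tree and with fixed random bits, the executions with targets $f_i$ and $f_I$ coincide until $f_i$ is discovered. So the expected number of probes in the periods of group $i$ is at most $p(ak2^{i+1})$. By hypothesis, this is at most $a2^{i(k-1)}/8$ for all $i>i_0$, where $i_0$ does not depend on $I$.

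By Lemma 4.1, each such group costs at least $a/4$ expected queries. Thus $q(ak2^{I+1})\ge(I-i_0)a/4$ for every $I$. Since $q$ is nondecreasing, $\liminf q(d)/\log d\ge a/4$. This holds for every $a$. ∎

### 4.3 Deterministic Algorithms

Fix $k\ge3$, $\gamma\ge k-1$, and a deterministic algorithm with $p(d)\le Cd^\gamma$. Define
$$\rho=1+\frac{\gamma-k+3}{\binom{k-1}2},\qquad\sigma=2\rho-1,\qquad y_{i+1}=\lceil y_i^\rho\rceil,\qquad\delta_i=y_i^{-1/2}.$$
The sequence $y_i$ grows doubly exponentially. So we can choose the integer $y_1\ge256$ large enough that, for all $i$,
$$y_{i+1}\le y_i^\sigma,\qquad(C+2)\,i^\gamma\le\sqrt{y_i},\qquad\sum_j\delta_j\le\frac14 .\tag{4}$$
Since $y_{i+j}\ge y_i^{\rho^j}\ge y_i^{1+j(\rho-1)}$, the choice of $\rho$ gives
$$y_{i+1}y_{i+2}\cdots y_{i+k-2}\ \ge\ y_i^{\,k-2+(\rho-1)\binom{k-1}2}=y_i^{\gamma+1}.\tag{5}$$

Let $U$ be the infinite comb $K(y_1,y_2,\dots)$, with root $s$. The adversary plays in rounds. At the start of round $i$ it holds a finite subtree $H_i$ of $U$ and a hub $u_{i-1}$ of level $i-1$. Initially $H_1=K(y_1,\dots,y_{k-1})$ and $u_0=s$.

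For a hub $v$ of level at most $i$, consider the hubs of $U$ of level $i+k-2$ below $v$, and let $\mu_i(v)$ be the fraction of them that belong to $H_i$. Round $i$ proceeds as follows.

1. Let $G$ be the set of hubs $v$ of level $i$ below $u_{i-1}$ with $\mu_i(v)\ge\mu_i(u_{i-1})-\delta_i$.
2. Run the algorithm until it has made $n_i=\lfloor\frac14\log y_i\rfloor$ further queries. Answer probes according to $H_i$. On a query at $v$, first remove from $G$ the ancestor of $v$, if there is one. Then point toward a component of $H_i-v$ with the most members of $G$, and keep only those members.
3. Choose any $u_i\in G$. Consider the hubs of level $i+k-2$ below $u_i$ that belong to $H_i$ and are still undiscovered. Obtain $H_{i+1}$ by extending each of them by one level of $U$, that is, by its path and its hubs of level $i+k-1$.

**Lemma 4.2.** *Each $H_i$ has maximum degree at most $3$ and pathwidth at most $k$.*

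*Proof.* The degree bound is inherited from $U$. Delete the path from $s$ to $u_{i-1}$, and consider a remaining component. Let $j\le i$ be the largest index such that the component lies below $u_{j-1}$. All extensions made after $H_j$ was formed are below $u_j$, so they do not affect this component. It is therefore a subgraph of $K(y_j,\dots,y_{j+k-2})$, which has pathwidth at most $k-1$. Now apply Fact 2.1(2). ∎

**Lemma 4.3.** *Every round can be completed. At the end of round $i$, the operations and answers so far are an initial part of the execution on $H_i$ with target $u_i$.*

*Proof.* We show by induction that the following hold at the start of round $i$.

- (A) No descendant of $u_{i-1}$ has been queried. All answers so far are correct for $H_i$ and for every target in the subtree of $u_{i-1}$.
- (B) $\mu_i(u_{i-1})\ge1-2\sum_{j<i}\delta_j$.

Both hold for $i=1$.

*The set $G$ is large.* The value $\mu=\mu_i(u_{i-1})$ is the average of $\mu_i(v)$ over the $y_i$ hubs $v$ of level $i$ below $u_{i-1}$. By (B) and (4), $\mu-\delta_i>0$. In particular, all members of $G$ belong to $H_i$. If $G$ contains a fraction $f$ of these hubs, then $\mu\le f+(\mu-\delta_i)$. So initially
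$$|G|\ge\delta_iy_i=\sqrt{y_i}\ge4^{n_i}.$$
A query leaves at least $(|G|-1)/3$ members, which is at least $|G|/4$ when $|G|\ge4$. So $G$ is nonempty throughout the round.

*Few vertices are discovered.* At every moment of the round, all answers are correct for $H_i$ and any target in $G$. By Lemma 4.2 this is a legal instance, and its target has depth at most $iy_i$. So the algorithm has made at most $C(iy_i)^\gamma$ probes in total. It has not queried the target, so it cannot stop, and it eventually makes all $n_i$ queries.

At that point it has made at most $iy_i$ queries in total. By (4), the number of discovered vertices is at most
$$(C+2)(iy_i)^\gamma\le y_i^{\gamma+1/2}.$$

*The invariants are restored.* By (5), the discovered vertices include at most a $\delta_i$ fraction of the hubs of $U$ of level $i+k-2$ below $u_i$. All other such hubs in $H_i$ are extended. Hence
$$\mu_{i+1}(u_i)\ge\mu_i(u_i)-\delta_i\ge\mu_i(u_{i-1})-2\delta_i,$$
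which gives (B).

No descendant of $u_i$ has been queried, since $u_i$ stayed in $G$, and every answer points toward $u_i$. The extension changes only undiscovered leaves, so the degree and adjacency list of every discovered vertex stay the same. This gives (A). ∎

*Proof of Theorem 1.3.* Given a large $d$, let $I$ be the largest index with $y_I^2\le d$. The target $u_I$ has depth at most $Iy_I\le y_I^2\le d$. Since $n_i\ge\frac18\log y_i$, Lemmas 4.2 and 4.3 together with (4) give
$$q(d)\ge\frac18\sum_{i=1}^I\log y_i\ge\frac{\log y_I}8\sum_{j=0}^{I-1}\sigma^{-j}\ge\frac{\sigma\log y_I}{16(\sigma-1)},$$
where the last step holds once $I$ is large. Moreover $d<y_{I+1}^2\le y_I^{2\sigma}$, so $\sigma\log y_I\ge\frac12\log d$. Therefore
$$q(d)\ge\frac{\log d}{32(\sigma-1)}=\frac{\log d}{64(\rho-1)}=\frac{(k-1)(k-2)}{128\,(\gamma-k+3)}\log d.\qquad∎$$

### 4.4 The Assumptions of the Model

**A degree bound is necessary.** A random chain of $\lfloor d/2\rfloor$ stars, each with $N$ leaves, has pathwidth $1$ and $\mathrm{dist}(s,t)\le d$. Suppose an algorithm has finite $p(d)$ over trees of all degrees. Letting $N\to\infty$ in Lemma 4.1 gives $q(d)\ge\lfloor d/2\rfloor/2$.

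**Access by name does not help.** Suppose the vertices are named $1,\dots,n$ and any name may be probed or queried, with finite bounds $p(d)$ and $q(d)$ independent of $n$. In our hard trees, $s$ has degree at most $2$ and is an endpoint of the path that certifies the pathwidth. So we may attach a long padding path at $s$. We simulate the algorithm on the padded tree within Definition 1.1, assigning names as they are needed and answering operations on the padding ourselves.

For a deterministic algorithm, any name that is accessed before it has been seen is assigned to a padding vertex. This is always possible when the padding is long enough.

For a randomized algorithm, we use uniformly random names. If it accesses an undiscovered vertex of the original tree, we finish with naive trace. With probability $1-o(1)$ as $n\to\infty$, it performs at most $\sqrt n$ operations and none of them is such an access. For each $d$ our proofs use only finitely many instances, so the additional expected cost tends to $0$. Theorems 1.2 and 1.3 therefore hold in this model as well.

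## References

[1] S. Banerjee, V. Cohen-Addad, A. Gupta and Z. Li. Graph searching with predictions. ITCS 2023. arXiv:2212.14220.

[2] R. Ben Avraham, O. Filtser, H. Kaplan, M. J. Katz and M. Sharir. The discrete and semicontinuous Fréchet distance with shortcuts via approximate distance counting and selection. *ACM Transactions on Algorithms* 11(4), 2015.

[3] J. L. Bentley and A. C. Yao. An almost optimal algorithm for unbounded searching. *Information Processing Letters* 5(3), 1976.

[4] S. Bouchard, A. Labourel and A. Pelc. Impact of knowledge on the cost of treasure hunt in trees. arXiv:2503.13100.

[5] M. Dinitz and B. Dong. Tree search with predictions. arXiv:2605.27490, 2026.

[6] M. Dinitz and B. Dong. Tree search with distributional predictions. arXiv:2609.32260, 2026.

[7] J. A. Ellis, I. H. Sudborough and J. S. Turner. The vertex separation and search number of a graph. *Information and Computation* 113(1), 1994.

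[8] R. W. Floyd and R. L. Rivest. Expected time bounds for selection. *Communications of the ACM* 18(3), 1975.

[9] S. Har-Peled. Bifurcation: How to explore a tree. arXiv:2510.01939, 2025.

[10] N. G. Kinnersley. The vertex separation number of a graph equals its path-width. *Information Processing Letters* 42(6), 1992.

[11] A. Miller and A. Pelc. Tradeoffs between cost and information for rendezvous and treasure hunt. *Journal of Parallel and Distributed Computing* 83, 2015.

[12] M. Mitzenmacher and S. Vassilvitskii. Algorithms with predictions. In *Beyond the Worst-Case Analysis of Algorithms*, Cambridge University Press, 2021.

[13] K. Onak and P. Parys. Generalization of binary search: Searching in trees and forest-like partial orders. FOCS 2006.
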